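\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ABP}{\mathrm{ABP}}
\newcommand{\RBP}{\mathrm{RBP}}
\newcommand{\T}{T^*_{RD}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par}

\title{Exact values and corrected bounds for the breakdown point\\
of the regression depth median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regression depth median of Rousseeuw and Hubert (1999) is a standard
robust estimator of $p$ regression coefficients. Zuo (2020) stated that, at
$n$ points in general position with maximum depth $k^*/n$, exactly
$s=k^*-p+1$ added points are needed to break it down. We show that this
formula fails for every $p\ge2$, and we replace it.

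For simple regression we find both finite-sample breakdown points exactly.
At every sample in general position with $n\ge6$, breakdown takes
$\lfloor n/2\rfloor$ added points or $\lfloor(n+1)/3\rfloor$ replaced points,
whatever the maximum depth. In every dimension the number of added points
lies between $s$ and $\min\{2s,\lfloor n/2\rfloor-p+2\}$, and each of these
bounds is attained.

For $p\ge3$ and Gaussian carriers, a one-sided version of the maximum depth
gives the number of added points up to $o_P(\sqrt n)$, with no restriction on
the contamination. This yields the limit law of the addition breakdown point
around $1/3$. In the same model the replacement breakdown point stays bounded
away from $1/3$.

\medskip\noindent\textbf{Key words and phrases:} finite-sample breakdown
point, regression depth, deepest regression, centerpoint theorem, robustness.

\noindent\textbf{Running title:} Breakdown of the regression depth median.
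\end{abstract}

\section{Introduction}

Rousseeuw and Hubert (1999) (RH99) introduced regression depth and the
associated maximum depth estimator, or depth median, $\T$. Van Aelst and
Rousseeuw (2000) obtained the breakdown value $1/3$ for its population version
under symmetry, and Van Aelst et al.\ (2002) (VRHS02) obtained the same value
as a large-sample limit. For a fixed sample, RH99 and Mizera (2002) (M02) gave
lower bounds close to $1/(p+1)$.

Zuo (2020) (Z20) addressed the exact finite-sample values of the addition and
replacement breakdown points, ABP and RBP. Let $k^*/n$ be the maximum depth of
a sample in general position, and put $s=k^*-p+1$. Proposition 3.2 of Z20
states that
\begin{equation}\label{zuo}
\text{(A)}\quad \ABP=\frac{s}{n+s},\qquad\qquad
\text{(B)}\quad \RBP\le\frac sn .
\end{equation}
The inequality ``$\ge$'' in (A) is correct and goes back to VRHS02. The
equality is not. For $p=2$ it fails at \emph{every} sample in general position
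of even size $n\ge6$, and for each $p$ there are samples at which it
understates the required number of outliers by a positive fraction of $n$.

This article proves three results in its place.
\begin{itemize}
\item[(i)] For all $p$, the number $s$ is correct within a factor of two, and
we give upper bounds that depend on $n$ and $p$ only. The one for the RBP is
about $1/3$, whereas (B) gives about $1/2$ at symmetric data
(Proposition 3.1).
\item[(ii)] For $p=2$, we give closed formulas for both the ABP and the RBP
(Proposition 3.2).
\item[(iii)] For $p\ge3$ and Gaussian carriers, which include the standard
normal samples simulated in Z20, we determine the ABP up to $o_P(n^{-1/2})$
and find its limit law. We also show that the RBP does not tend to $1/3$
(Proposition 3.3).
\end{itemize}
We do not obtain a closed formula for arbitrary data when $p\ge3$.

Throughout, the model is
\[
y=(1,x^\top)\beta+e,\qquad x\in\R^{p-1},\quad\beta\in\R^p,\quad p\ge2 .
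\]
Section 2 fixes the definitions. Section 3 contains the main results, and
Section 4 examines their sharpness and gives the counterexamples to (A).
Section 5 collects concluding remarks. Two longer proofs are placed in the
Appendix.

\section{Finite sample breakdown point and regression depth}

\subsection{Finite sample breakdown point}

Let $Z=\{(x_i,y_i):1\le i\le n\}$ be a sample, and write $Z+Y$ for $Z$ with
the points of $Y$ adjoined.

\hd{Definition 2.1} (Donoho and Huber (1983)). Let $m_A$ be the least $m$ for
which $\T(Z+Y)$ is unbounded as $Y$ ranges over all samples of size $m$. Let
$m_R$ be the least $m$ for which this happens with $Z$ replaced by one of its
subsamples of size $n-m$. Then
\[
\ABP=\frac{m_A}{n+m_A},\qquad \RBP=\frac{m_R}{n}.
\]

\subsection{Regression depth}

Put $a_i=(1,x_i^\top)^\top$ and $r_i(\beta)=y_i-a_i\cdot\beta$. The sample is
\emph{in general position} (IGP) if any $p$ of the $a_i$ are linearly
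independent and no $\beta$ has more than $p$ zero residuals. For $u\ne0$ let
\[
N_Z(\beta,u)=\#\{i: r_i(\beta)\,(a_i\cdot u)\ge0\}.
\]
This counts the observations touched when the fit is tilted along $\beta+tu$,
$0\le t\le\infty$, to a vertical position.

\hd{Definition 2.2} (RH99). The \emph{depth} of $\beta$, as a count, is
$D_Z(\beta)=\min_{u\ne0}N_Z(\beta,u)$, and $k^*(Z)=\max_\beta D_Z(\beta)$.
A \emph{candidate} is a fit through $p$ observations with linearly independent
$a_i$. The depth median $\T(Z)$ is the average of the candidates of depth
$k^*(Z)$.

\medskip
Averaging over candidates is also the convention of the proof in Z20. Our
lower bounds, and hence our counterexamples, hold for any rule that selects a
point in the convex hull of the deepest fits. We use three facts.
\begin{itemize}
\item[(F1)] $N_Z(\beta,u)$ is upper semicontinuous in $(Z,\beta,u)$. In
particular, the directions $u$ attaining $D_Z(\beta)$ form an open set.
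\item[(F2)] If the $a_i$ span $\R^p$, then every $\beta$ has a candidate
$\beta'$ with $N_Z(\beta',u)\ge N_Z(\beta,u)$ for all $u$. Indeed, move
$\beta$, keeping its zero residuals, until another residual vanishes, and
repeat.
\item[(F3)] Every set of $n$ points in $\R^p$ has
$k^*\ge\lceil n/(p+1)\rceil$ (RH99 for $p=2$; Amenta et al.\ (2000) and M02 in
general).
\end{itemize}

Outliers far above the data obstruct every tilt that raises the fit at their
location. This suggests the following quantity.

\hd{Definition 2.3.} The \emph{one-sided maximum depth} is
\[
k^+(Z)=\min_{c}\ \max_\beta\ \min_{u:\ c\cdot u<0}N_Z(\beta,u),
\]
where $c$ ranges over the vectors in $\R^p$ with nonzero first coordinate.

\medskip
Clearly $k^+\ge k^*$. By (F1), the inner minimum is unchanged if it is taken
over all $u\ne0$ with $c\cdot u\le0$.

\section{Finite sample breakdown point of the regression depth median}

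\subsection{Preliminary lemmas}

The first lemma is the usual source of lower bounds; compare RH99 and VRHS02.

\hd{Lemma 3.1.} Let $Z$ be IGP with at least $p$ points.
\begin{itemize}
\item[(i)] There is $\rho<\infty$ such that $N_Z(\beta,\beta)\le p-1$ whenever
$\|\beta\|>\rho$.
\item[(ii)] If $m$ added points can break down $\T$ at $Z$, then there is a
$Y$ of size $m$ such that $Z+Y$ is IGP and $k^*(Z+Y)\le m+p-1$.
\end{itemize}

\hd{Proof.} (i) An index counted in $N_Z(\beta,\beta)$ satisfies
$|a_i\cdot\beta|\le|y_i|$. Any $p$ such inequalities confine $\beta$ to a
bounded set.

(ii) Suppose there is no such $Y$. An arbitrary $Y$ of size $m$ is a limit of
samples $Y_j$ with $Z+Y_j$ IGP, and each $Z+Y_j$ has a fit $\beta_j$ of depth
at least $m+p$. By (i), $\|\beta_j\|\le\rho$. By (F1), a limit point of the
$\beta_j$ has depth at least $m+p$ in $Z+Y$. By (i) again, all deepest fits of
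$Z+Y$ have norm at most $\rho$, so there is no breakdown. \pend

\medskip
The second lemma supplies all of our upper bounds.

\hd{Lemma 3.2.} Let $Z$ be IGP with $n\ge p$ points, and let $w\ne0$ be
orthogonal to $p-1$ of the $a_i$. Let $c_1,\dots,c_m$, $m\ge1$, have nonzero
first coordinates and satisfy $c_j\cdot w>0$. Suppose that for every candidate
$\beta$ of $Z$ there is $u\neq0$ with
\begin{equation}\label{crit}
N_Z(\beta,u)+\#\{j:c_j\cdot u\ge0\}\le m+p-1 .
\end{equation}
Then $m$ added points can break down $\T$ at $Z$.

\hd{Proof.} Let $\beta_0$ pass through the $p-1$ chosen observations and put
$\beta_L=\beta_0+Lw$, where $L\to\infty$. Write $c_j$ as a multiple of
$(1,\xi_j^\top)^\top$, and let $Y$ consist of the points of the hyperplane
$\beta_L$ above $\xi_1,\dots,\xi_m$. The $j$th added point is counted in
$N_{Z+Y}(\beta,u)$ if and only if
\[
\{c_j\cdot(\beta_L-\beta)\}\,(c_j\cdot u)\ge0 .
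\]
The fit $\beta_L$ is a candidate of $Z+Y$ with at least $m+p-1$ zero
residuals, so its depth is at least $m+p-1$.

For large $L$, every candidate of $Z$ has depth at most $m+p-1$ in $Z+Y$, by
\eqref{crit}. Any other candidate $\beta$ has $c_j\cdot\beta=c_j\cdot\beta_L$
for some $j$, so $\|\beta\|>\rho$ and $N_{Z+Y}(\beta,\beta)\le m+p-1$.
Equality here requires the first added point to be counted, which forces
$c_1\cdot\beta\ge0$.

Hence $\beta_L$ is a deepest candidate, and $c_1\cdot\beta$ is bounded below
over the deepest candidates, uniformly in large $L$. There are at most
$\binom{n+m}{p}$ of them and $c_1\cdot\beta_L\to\infty$. Therefore
$c_1\cdot\T(Z+Y)\to\infty$. \pend

\subsection{Bounds in every dimension}

\hd{Proposition 3.1.} Let $Z$ be IGP with $n\ge2p$, and put $s=k^*-p+1$. Then
$k^*\le\lceil n/2\rceil$, $k^+\le\lfloor n/2\rfloor+1$, and
\begin{align}
\max\Big\{s,\ \Big\lfloor\frac np\Big\rfloor-p+1\Big\}
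&\le m_A\le\min\{2s,\ k^+-p+1\},\label{boundA}\\
\max\Big\{\Big\lceil\frac s2\Big\rceil,\
\Big\lceil\frac n{p+1}\Big\rceil-p+1\Big\}
&\le m_R\le\min\Big\{2s,\ \Big\lfloor\frac{n-2p+5}{3}\Big\rfloor\Big\}.
\label{boundR}
\end{align}
In particular $m_A\le\lfloor n/2\rfloor-p+2$, so that $\ABP\le1/3$.

\hd{Proof.} \emph{Bounds on $k^+$ and $k^*$.} Choose $c$, with nonzero first
coordinate, outside the span of any $p-1$ of the $a_i$. By (F2) it suffices to
consider a candidate $\beta$, which has exactly $p$ zero residuals. Select
$p-2$ observations with nonzero residuals, and let $v\ne0$ be orthogonal to
their $a_i$ and to $c$. No other $a_i$ is orthogonal to $v$. Each of the
remaining $n-2p+2$ observations with nonzero residuals is therefore counted by
exactly one of $v$ and $-v$. Choose the sign that counts at most half of them.
A small perturbation $u$ of this vector has $c\cdot u<0$ and counts none of
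the selected observations, since these are $p-1$ linearly independent
conditions. Thus
\[
N_Z(\beta,u)\le p+\lfloor(n-2p+2)/2\rfloor=\lfloor n/2\rfloor+1 .
\]
This argument needs only $n\ge2p-2$. Selecting $p-1$ observations and omitting
$c$ gives $k^*\le p+\lfloor(n-2p+1)/2\rfloor=\lceil n/2\rceil$.

\emph{Outliers at one site.} Let $c$ attain $k^+$. Choose $p-1$ of the $a_i$
whose span does not contain $c$, and $w$ orthogonal to them with
$c\cdot w>0$. Lemma 3.2 with $c_1=\dots=c_m=c$ shows that
\begin{equation}\label{one}
\text{any number $m\ge k^+-p+1$ of added points can cause breakdown.}
\end{equation}

\emph{Outliers at two sites.} Let $w\neq0$ be orthogonal to
$a_1,\dots,a_{p-1}$. For the $c_j$ take $s$ copies of $a_1+\delta w$ and $s$
copies of $-a_1+\delta w$, with $\delta>0$. By (F1), each candidate $\beta$
has a direction $u$ that attains its depth and satisfies $a_1\cdot u\ne0$. If
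$\delta$ is small, then for each of these finitely many $u$ exactly $s$ of the
numbers $c_j\cdot u$ are nonnegative. The left side of \eqref{crit} is then at
most $k^*+s=2s+p-1$. Hence $m_A\le2s$.

\emph{Replacement.} Put $\nu=n-2p+2$ and
$m=\lfloor\nu/3\rfloor+1=\lfloor(n-2p+5)/3\rfloor$. Then $m\le\nu\le n-p$.
A subsample $Z'$ of size $n-m\ge2p-2$ satisfies
\[
k^+(Z')\le p+\lfloor(\nu-m)/2\rfloor\le m+p-1,
\]
because $\nu<3m$. So $m_R\le m$ by \eqref{one}. If $2s<m$, the two-site
construction applies to a subsample of size $n-2s$, whose maximum depth is at
most $k^*$. Thus $m_R\le2s$ in all cases.

\emph{Lower bounds.} Apply Lemma 3.1(ii) and (F3). For addition,
\[
m_A+p-1\ge k^*(Z+Y)\ge\max\{k^*,\,(n+m_A)/(p+1)\}.
\]
For replacement, with $Z'$ the retained subsample,
\[
m_R+p-1\ge k^*(Z'+Y)\ge\max\{k^*-m_R,\,n/(p+1)\}.
\]
Solving for the integers $m_A$ and $m_R$ finishes the proof. \pend

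\hd{Remarks 3.1.}
\begin{itemize}
\item[(1)] The lower bounds come from known arguments. The bound $s$ is in
VRHS02 and Z20, and the use of (F3) follows RH99 and M02. The upper bounds are
the new part. Contamination at a single site is the classical device for the
halfspace median (Donoho and Gasko (1992); Liu et al.\ (2017)).
\item[(2)] Formula (A) of \eqref{zuo} does hold whenever $k^+=k^*$. The proof
in Z20 fails in case (b) of its upper bound. There the outliers are placed
above the regions swept by the optimal tilts of all competing fits. When such
a tilt raises the fit at the location of the outliers, the swept region is
unbounded above and cannot be avoided.
\end{itemize}

\subsection{The exact ABP and RBP in simple regression}

For $p=2$ the bounds on $m_A$, and those on $m_R$, differ by at most one.
Closing the gap requires a sharper form of (F3).

\hd{Lemma 3.3.} Every IGP sample of $n\ge6$ points in $\R^2$ has
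$k^*\ge\lfloor(n+4)/3\rfloor$.

\hd{Proof.} See the Appendix. \pend

\medskip
This value is the maximum depth found by RH99 for points on a strictly convex
curve, so it cannot be raised. The closest general result is the bound
$\lfloor n/3\rfloor+1$ of Schnider and Sober\'on (2023). Lemma 3.3 gains one
unit when $n\equiv2\pmod3$, which is the case needed below. The lemma is false
for $n=5$, by Proposition 4.1(iii).

\hd{Proposition 3.2.} Let $p=2$ and let $Z$ be IGP. Then
\[
\ABP=\frac{\lfloor n/2\rfloor}{n+\lfloor n/2\rfloor}\quad(n\ge5),
\qquad\qquad
\RBP=\frac{\lfloor(n+1)/3\rfloor}{n}\quad(n\ge6).
\]

\hd{Proof.} The upper bounds are in Proposition 3.1. Suppose that
$1\le m<\lfloor n/2\rfloor$ points are added, or that
$1\le m<\lfloor(n+1)/3\rfloor$ points are replaced. In both cases the
contaminated sample has at least $\max\{6,3m+2\}$ points. If it is IGP, its
maximum depth is at least $m+2$ by Lemma 3.3. By Lemma 3.1(ii), breakdown is
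impossible. \pend

\hd{Remark 3.2.} For even $n\ge6$ we have $s=k^*-1\le n/2-1<m_A$. So (A) fails
at every such IGP sample.

\subsection{The ABP to second order in multiple regression}

Let $S$ be the unit sphere of $\R^p$, and put $H_c=\{u\in S:c\cdot u\le0\}$.
Let $a=(1,x^\top)^\top$ with $x$ standard normal in $\R^{p-1}$, and put
$\ell(u)=\E\{a\sgn(a\cdot u)\}$. Let $G$ be the centered Gaussian process on
$S$ with continuous paths and covariance
$\E\{\sgn(a\cdot u)\sgn(a\cdot v)\}$. For a continuous odd function $g$ on $S$
define
\[
\Lambda_c(g)=\sup_{t\in\R^p}\min_{u\in H_c}\{g(u)-\ell(u)\cdot t\},
\qquad \Lambda(g)=\inf_{c\in S}\Lambda_c(g).
\]
Let $\Lambda_0(g)$ be defined like $\Lambda_c(g)$, with $S$ in place of $H_c$.

\hd{Proposition 3.3.} Fix $p\ge3$. Let the observations be i.i.d.\ from the
linear model, with $x$ nondegenerate Gaussian and $e$ independent of $x$.
Assume that $e$ has a continuous distribution function $F$ with $F(0)=1/2$ and
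$F'(0)=f\in(0,\infty)$. As $n\to\infty$, the following hold.
\begin{itemize}
\item[(i)] $m_A=k^+-p+1+o_P(\sqrt n)$, and
\[
\sqrt n\,\Big(\ABP-\frac13\Big)\ \xrightarrow{\ d\ }\ \frac29\,\Lambda(G),
\qquad\text{where }\Lambda(G)<0\text{ almost surely.}
\]
\item[(ii)] $(m_A-s)/\sqrt n\xrightarrow{\,d\,}\{\Lambda(G)-\Lambda_0(G)\}/2$,
and this limit is positive with positive probability.
\item[(iii)] There is a constant $\epsilon>0$ such that, almost surely,
\[
\frac14\le\liminf\RBP\le\limsup\RBP\le\frac13-\epsilon .
\]
\end{itemize}

\hd{Proof.} See the Appendix. \pend

\hd{Remark 3.3.} The law in (i) depends on $p$ only. Part (i) says that no
contamination improves on a single site by more than $o_P(\sqrt n)$ points,
and part (ii) says that $k^+$ cannot be replaced by $k^*$. The local expansion
of the depth used in the proof is that of Bai and He (1999). Topological
arguments for the existence of deep fits appear in Amenta et al.\ (2000) and
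M02. The fixed-point step below is designed to give the exact term of order
$\sqrt n$ under arbitrary contamination.

\section{Sharpness of the bounds}

In parts (i) and (ii) below, $x_i=(t_i,\dots,t_i^{p-1})^\top$ with
$t_1<\dots<t_n$. Fits and directions are then polynomials in $t$ of degree
less than $p$. The moment curve in (i) is the least favorable configuration
suggested by RH99.

\hd{Proposition 4.1.} Let $n\ge2p$.
\begin{itemize}
\item[(i)] If $y_i=t_i^p$, then
\[
\Big\lfloor\frac np\Big\rfloor-p+1\le m_A\le\Big\lfloor\frac np\Big\rfloor,
\qquad \max\{s,m_R\}\le\Big\lfloor\frac{n+1}{p+1}\Big\rfloor .
\]
In particular, (A) fails at this sample for all $n\ge p^2(p+1)$.
\item[(ii)] For odd $n$ there is an IGP sample with
$m_A=s=\lfloor n/2\rfloor-p+2$.
\item[(iii)] The sample $(-3,3),(-1,-1),(0,1),(1,-1),(3,3)$ has $k^*=2$ and
$m_A=2s$.
\end{itemize}

\hd{Proof.} (i) The sample is IGP. The residual of a candidate is
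$r(t)=\prod_{j=1}^p(t-\tau_j)$, where $\tau_1<\dots<\tau_p$ are among the
$t_i$. These roots cut the other $n-p$ points into consecutive, possibly
empty, blocks $B_0,\dots,B_p$. Define
\[
u_0=\frac{-r(t)}{t-\tau_1},\qquad
u_j=\frac{-r(t)}{(t-\tau_j)(t-\tau_{j+1})}\ \ (0<j<p),\qquad
u_p=\frac{r(t)}{t-\tau_p}.
\]
Since $r u_j<0$ on every block other than $B_j$, the direction $u_j$ counts at
most $p+|B_j|$ points. Hence $k^*\le p+\lfloor(n-p)/(p+1)\rfloor$, which is
the bound on $s$.

Let $c$ be evaluation at a point $t_0>t_n$. Then $c\cdot u_j<0$ for all $j<p$,
so $k^+\le p+\lfloor(n-p)/p\rfloor$. By \eqref{one},
$m_A\le\lfloor n/p\rfloor$. Apply this to a subsample of size $n-m$, with
$m=\lfloor(n+1)/(p+1)\rfloor$. As $\lfloor(n-m)/p\rfloor\le m$, we get
$m_R\le m$. Finally, \eqref{boundA} gives
$m_A\ge\lfloor n/p\rfloor-p+1\ge(n+1-p^2)/p$, which exceeds $(n+1)/(p+1)$ when
$n\ge p^2(p+1)$.

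(ii) Give $p$ points the response $0$. Give the others responses of
alternating signs and generic sizes, so that the sample is IGP. A polynomial
$u$ of degree less than $p$ has at most $p-1$ sign changes. For generic $u$,
the $n-p$ nonzero products $y_iu(t_i)$ thus form at most $p$ runs of
alternating signs, and at least $(n-2p)/2$ of them are positive. So
$D_Z(0)\ge n/2$. For odd $n$ this gives $k^*=k^+=\lfloor n/2\rfloor+1$, and
\eqref{boundA} applies.

(iii) A candidate has depth at least $3$ only if its three nonzero residuals
alternate in sign. Up to reflection in the $y$-axis, the candidates join the
pairs of points $12,13,14,15,23,24$. Their sign patterns are, respectively,
${+}{+}{+}$, ${-}{-}{+}$, ${-}{+}{+}$, ${-}{-}{-}$, ${+}{-}{-}$, ${+}{+}{+}$.
Hence $k^*=2$ and $s=1$, while $m_A=2$ by Proposition 3.2. \pend

\medskip
On the moment curve, therefore, both breakdown points tend to $1/(p+1)$,
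whereas (A) would give an ABP tending to $1/(p+2)$. For $p=2$ these limits are
$1/3$ and $1/4$.

\section{Concluding remarks}

\hd{(I) The status of the statements in \eqref{zuo}.}
Statement (A) is valid only as a lower bound. Statement (B) follows from
\eqref{boundR} whenever $k^*\ge\lfloor(n+p+2)/3\rfloor$, and it is strictly
improved when this inequality is strict. By Lemma 3.3, this covers all IGP
samples with $p=2$ and $n\ge6$. For $p\ge3$ and smaller $k^*$, we neither
prove nor disprove (B).

\hd{(II) Finite sample versus asymptotic breakdown point.}
For $p=2$ the value $1/3$ is accurate to $O(1/n)$, for both kinds of
contamination and for all IGP data. For $p\ge3$ and Gaussian carriers the ABP
falls short of $1/3$ by an amount of exact order $n^{-1/2}$, and the RBP falls
short by an amount that does not vanish. The two breakdown points are thus not
interchangeable for this estimator.

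\hd{(III) Location counterpart.}
Liu et al.\ (2017) expressed the breakdown point of the halfspace median
through the maximum depth of projections of the data. The quantity $k^+$ plays
a similar role here. Zhu et al.\ (2020) showed that replacement lowers the
worst-case breakdown point of that median, over halfspace-symmetric
distributions, from $1/3$ to $1/4$ in dimension at least three.
Proposition 3.3(iii) exhibits a gap of this kind for regression at a Gaussian
design.

\hd{(IV) Open questions.}
For $p\ge3$ and arbitrary data, $m_A$ and $m_R$ are only bounded here. The
factor $2$ in \eqref{boundA} is attained at a small sample. For large samples,
Propositions 3.1 and 4.1 place the best factor valid for all $p$ between $3/2$
and $2$.

\section*{Appendix}

\subsection*{Proof of Lemma 3.3}

Adding points cannot lower $k^*$. It therefore suffices to prove $k^*\ge q+1$
when $n=3q-1$ with $q\ge3$, and when $n=6$ with $q=2$. Suppose instead that
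$k^*\le q$. Call $u$ \emph{generic} if $a_k\cdot u\ne0$ for all $k$. By (F1),
depths may be computed from generic directions.

\hd{Step 1. Some fit with no zero residual has depth at least $q$.}
Replace each observation by the $13$ points $(x_k,y_k+h\varepsilon)$,
$h=1,\dots,13$, with $\varepsilon>0$ small. By (F2) and (F3), the enlarged
sample has a candidate $\gamma$ of depth at least $13n/3$. It passes through
copies of two observations $i\ne j$. As $\varepsilon$ is small, its residual
signs at the copies of any other observation equal the sign given by the line
$\gamma_0$ through observations $i$ and $j$.

For $k=i,j$, let $\sigma_k$ be a majority sign among the nonzero residuals of
$\gamma$ at the copies of $k$. Let $t_k\le1/2$ be the fraction of the $13$
copies that have sign $-\sigma_k$. A generic $u$ counts $13(1-t_k)$ of these
copies if $\sigma_ka_k\cdot u>0$, and $13t_k+1$ of them otherwise. Put
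$\tau_k=1-t_k$ in the first case and $\tau_k=t_k$ in the second. Let $\nu(u)$
be the number of the other $n-2$ observations counted in $N_Z(\gamma_0,u)$.
Then
\begin{equation}\label{frac}
\nu(u)+\tau_i+\tau_j\ge\frac n3-\frac2{13}>q-\frac12 .
\end{equation}

Let $J(u)$ be the number of $k\in\{i,j\}$ with $\sigma_ka_k\cdot u>0$, and put
$t=t_i+t_j\le1$. The sum $\tau_i+\tau_j$ equals $t$ if $J=0$, is at most $3/2$
if $J=1$, and equals $2-t$ if $J=2$. If $t\ge1/2$, the sum is always at most
$3/2$. Then \eqref{frac} gives $\nu(u)\ge q-1$ for all generic $u$, so
$D_Z(\gamma_0)\ge q+1$, contrary to our assumption. Hence $t<1/2$, and
\eqref{frac} gives $\nu(u)+J(u)\ge q$ in each of the three cases. Perturb
$\gamma_0$ so that its residuals at $i,j$ have signs $\sigma_i,\sigma_j$. The
resulting fit $\beta$ has no zero residual and has depth at least $q$.

\hd{Step 2. Tight directions.}
The vectors $b_k=\sgn(r_k(\beta))\,a_k$ are pairwise nonparallel. Number them
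by angle, modulo $n$. For generic $u$, the set $I(u)=\{k:b_k\cdot u>0\}$ is an
arc of at least $q$ consecutive indices. Call a generic $u$, and its arc,
\emph{tight} if $|I(u)|=q$. Two tight directions cannot be opposite, because
$2q<n$.

The polygon $\{\gamma:b_k\cdot(\gamma-\beta)\le|r_k(\beta)|\text{ for all }k\}$
is bounded, since $q\ge2$. Consider a vertex, and let $b_k,b_l$ be the outer
normals of its two edges. The vertex is a fit with the same residual signs as
$\beta$, apart from zeros at $k$ and $l$. Its depth is at most $q$, so
$|I(u)\cup\{k,l\}|\le q$ for some generic $u$. This $u$ is tight and
$k,l\in I(u)$.

Thus the normal cone at each vertex lies, apart from its apex, in an open
half-plane $\{b:b\cdot u>0\}$ with $u$ tight. The normal cones cover the
plane. It follows that
\begin{itemize}
\item[(a)] every two consecutive indices lie in a common tight arc;
\item[(b)] the origin is in the convex hull of the tight directions.
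\end{itemize}

Call three tight directions a \emph{frame} if some positive combination of
them is zero. A frame exists, by (b) and Carath\'eodory's theorem. The three
arcs of a frame cover all $n$ indices. Moreover, any tight $v$ forms a frame
with two members of a given frame, because $-v$ lies in the cone spanned by
two of them.

\hd{Step 3. The contradiction.}
If $n=6$, the arcs of a frame are three disjoint pairs. By (a), some tight
pair meets two of them. That pair cannot cover all indices together with two
of the three arcs, which contradicts Step 2.

Let $n=3q-1$. The arcs of a frame have exactly one \emph{double index} $k$,
and so they are
\[
I_1=[k,k+q-1],\quad I_2=[k+q,k+2q-1],\quad I_3=[k+2q,k+3q-1].
\]
By (a), some tight arc $I$ contains $k+q-1$ and $k+q$. It forms a frame with
two of $I_1,I_2,I_3$. It cannot replace $I_2$ or $I_3$, since it would then
need at least $q+1$ elements. So it replaces $I_1$, which forces
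$I=[k+1,k+q]$. The new frame has double index $k+q$. Since $\gcd(q,3q-1)=1$,
every index is the double index of some frame. Hence \emph{every} arc of
length $q$ is tight.

The complement of a tight arc consists of $2q-1\ge q+2$ consecutive vectors in
an open half-plane. Take $q+2$ consecutive vectors among them. The inner $q$
are positive combinations of the outer two. So no $u$ has positive inner
product with the inner $q$ and negative inner product with the outer two. The
inner arc is not tight, a contradiction. \pend

\subsection*{Proof of Proposition 3.3}

The samples are IGP almost surely. The numbers $m_A,m_R,k^*,k^+$ are unchanged
by nonsingular affine maps of $x$ and by adding an affine function of $x$ to
$y$. We may therefore take $x$ standard normal and $y=e$. Write $\Phi,\phi$
for the standard normal distribution function and density, and put
$\psi=2F-1$ and
\[
M(\beta,u)=\E\{\sgn(e-a\cdot\beta)\sgn(a\cdot u)\}
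=-\E\{\psi(a\cdot\beta)\sgn(a\cdot u)\}.
\]
Since $|\psi(z)|/|z|$ is bounded, dominated convergence gives, uniformly in
$u\in S$,
\begin{equation}\label{lin}
M(\beta,u)=-2f\,\ell(u)\cdot\beta+o(\|\beta\|)\qquad(\beta\to0).
\end{equation}
Call $c$ \emph{admissible} if it is a nonzero multiple of $(1,x_0^\top)^\top$
with $x_0\ne0$. For such $c$ put $C=\{u\in S:c\cdot u=0\}$.

\hd{Lemma A.1.} If $c$ is admissible, there is $\kappa>0$ such that
$\max_{u\in C}|M(\beta,u)|\ge\kappa\min\{\|\beta\|,1\}$ for all $\beta$.

\hd{Proof.} Suppose not, and take a sequence of $\beta\neq0$ along which the
ratio tends to zero. A subsequence tends to $0$, to a nonzero limit, or to
infinity, and we may assume that its direction converges. In the limit we
obtain $\beta\ne0$ with
\[
\E\{\chi(a\cdot\beta)\sgn(a\cdot u)\}=0\quad\text{for all }u\in C,
\]
where $\chi$ is the identity, $\psi$, or $\sgn$, respectively. In each case
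$\chi$ is nondecreasing, $\chi(z)$ has the sign of $z$, and
$|\chi(z)|\le1+|z|$.

Rotate so that $x_0=(\xi,0,\dots,0)^\top$ with $\xi>0$. In this proof $x_1,x_2$
denote coordinates of $x$. Write $a\cdot\beta=b+\gamma\cdot(x-x_0)$ with
$\gamma=(\gamma_1,\gamma')$. The directions in $C$ correspond to the functions
$\theta\cdot(x-x_0)$ with $\theta\ne0$. If $\gamma'\ne0$, the choice
$\theta=(0,\gamma')$ makes the expectation positive, by conditioning on $x_1$
and using monotonicity. So $\gamma'=0$.

Now take $\theta=(\tau,1,0,\dots,0)$, which is possible as $p\ge3$. Integrate
out $x_2$ and differentiate in $\tau$. With $z=x_1-\xi$ this gives
\[
\int\chi(b+\gamma_1z)\,z\,e^{-\tau^2z^2/2}\,\phi(z+\xi)\,dz=0
\quad\text{for all }\tau .
\]
By uniqueness of the Laplace transform in the variable $z^2$,
\[
\chi(b-\gamma_1z)=e^{-2\xi z}\chi(b+\gamma_1z)
\quad\text{for almost all }z>0 .
\]
The right side tends to zero as $z\to\infty$. This forces $\gamma_1=b=0$,
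contradicting $\beta\ne0$. \pend

\medskip
Apply the minimax theorem to the compact convex hull of
$\{(\ell(u),g(u)):u\in H_c\}$. It yields
\begin{equation}\label{dual}
\Lambda_c(g)=\min\Big\{\sum_{i=1}^k\lambda_ig(u_i):\ u_i\in H_c,\
\lambda_i>0,\ \sum\lambda_i=1,\ \sum\lambda_i\ell(u_i)=0\Big\}.
\end{equation}
The same formula with $S$ in place of $H_c$ gives $\Lambda_0(g)$. Every $H_c$
contains an antipodal pair, so the constraints are feasible and
$\Lambda_c(g)\le0$. As in any linear program, we may take the $\ell(u_i)$
affinely independent, so that $k\le p+1$. By compactness, the infimum defining
$\Lambda(g)$ is attained.

\hd{Lemma A.2.} For every continuous odd $g$, the infimum of $\Lambda_c(g)$
over admissible $c$ equals $\Lambda(g)$.

\hd{Proof.} If $u$ is a positive multiple of $(z,\theta)$ with $\|\theta\|=1$,
then
\[
\ell(u)=(2\Phi(z)-1,\ 2\phi(z)\theta)=2\phi(z)\,(h(z),\theta),
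\qquad h=\frac{2\Phi-1}{2\phi}.
\]
Also $\ell$ fixes the two points of $S$ on the first coordinate axis. Since
$h'=1+zh$, the function $h$ is an odd analytic bijection of $\R$ with $h'>0$,
and it is strictly convex on $[0,\infty)$. Hence each $v\ne0$ is a positive
multiple of $\ell(u)$ for exactly one $u=U(v)\in S$. The map $U$ is odd and
continuous, and it is analytic off the first axis.

Take $c\in S$ attaining $\Lambda(g)$ and a minimizer in \eqref{dual} with
affinely independent $\ell(u_i)$. As $\ell$ does not vanish, $k\ge2$. If
$k=2$, then $u_2=-u_1$ and $\Lambda(g)=0$, and the claim follows from
$\Lambda_{c'}(g)\le0$. Otherwise it suffices to approximate the minimizer by
configurations with $\sum\lambda_i\ell(u_i)=0$ that lie in an \emph{open}
hemisphere, because these lie in $H_{c'}$ for some admissible $c'$.

If $k=p+1$, the origin is interior to the simplex with vertices $\ell(u_i)$.
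Replace $u_i$ by the normalization of $u_i-\varepsilon c$ and adjust the
weights.

If $3\le k\le p$, put $v_i=\lambda_i\ell(u_i)$. Consider the linear space of
all $(v_1,\dots,v_k)$ with sum zero. Remove the subspaces on which some $v_i$
lies on the first axis. These have codimension $p-1\ge2$, so the remaining
open set is dense and connected. On it, the Gram determinant of
$U(v_1),\dots,U(v_k)$ is analytic.

This determinant is not identically zero. Let $\theta_1,\dots,\theta_k$ be the
unit vertices of a regular simplex centered at the origin of
$\R^{k-1}\subset\R^{p-1}$. Take $v_i=(h_i,\theta_i)$ with
$(h_1,\dots,h_k)=(1,1,-2,0,\dots,0)$. The only linear relation among the
$\theta_i$ has equal coefficients, and $2h^{-1}(1)-h^{-1}(2)>0$. So the
vectors $(h^{-1}(h_i),\theta_i)$ are linearly independent.

Consequently an arbitrarily small perturbation of the $v_i$, with sum zero,
makes the $U(v_i)$ linearly independent. They then lie in an open hemisphere.
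Weights proportional to $\|v_i\|/\|\ell(U(v_i))\|$ satisfy the constraint and
are close to the $\lambda_i$. \pend

\hd{Part (i): the empirical process.}
The functions $\sgn(e-a\cdot\beta)\sgn(a\cdot u)$ are products of members of
two uniformly bounded VC classes, so they form a Donsker class. They depend
$L^2$-continuously on $(\beta,u)\in\R^p\times S$. Their empirical process thus
converges weakly to a process $W$ with bounded continuous paths, and
$G=W(0,\cdot)$. By the almost sure representation theorem (van der Vaart and
Wellner (1996), Section 1.10), we may realize the samples on one probability
space so that this convergence is uniform almost surely. Fix such an outcome.

At most $2p$ of the products $r_i(\beta)(a_i\cdot u)$ vanish. Hence, uniformly
in $(\beta,u)$,
\begin{equation}\label{glob}
Q_n(\beta,u):=\frac{2N_Z(\beta,u)-n}{\sqrt n}
=\sqrt n\,M(\beta,u)+W(\beta,u)+o(1).
\end{equation}
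Put $\beta_t=t/(2f\sqrt n)$. By \eqref{lin}, uniformly for $u\in S$ and
bounded $t$,
\begin{equation}\label{loc}
Q_n(\beta_t,u)\to G(u)-\ell(u)\cdot t .
\end{equation}

\hd{Part (i): the upper bound.}
Let $c$ be admissible. The function $M$ is odd in $u$. So Lemma A.1 and
\eqref{glob} give, uniformly over $\|t\|\ge L$,
\begin{equation}\label{far}
\min_{u\in C}Q_n(\beta_t,u)\le-\frac{\kappa L}{2f}+\sup|W|+o(1).
\end{equation}
For large $L$ the right side is below $\Lambda_c(G)$. For $\|t\|\le L$ we use
\eqref{loc}. Together they give
$\limsup\,(2k^+-n)/\sqrt n\le\Lambda_c(G)$. By Lemma A.2,
\begin{equation}\label{up}
\limsup\,(2k^+-n)/\sqrt n\le\Lambda(G).
\end{equation}
Displays \eqref{loc} and \eqref{far} also show that
$(2k^*-n)/\sqrt n\to\Lambda_0(G)$. In particular $m_A\ge s\ge n/3$ for large
$n$.

\hd{Part (i): the lower bound.}
Fix $z<\Lambda(G)$. Each $c\in S$ has a vector $t$ such that
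$G(u)-\ell(u)\cdot t>z$ on $H_c$, and the same $t$ serves all nearby $c$. By
compactness, one closed ball $B$ contains such a $t$ for every $c$.

Let $Y$ be \emph{any} sample of size $m\ge n/3$. For $t\in B$ define
\begin{align*}
K(t)&=\{u\in S:\ N_Y(\beta_t,u)<m/(p+1)\},\\
\Gamma(t)&=\{t'\in B:\ G(u)-\ell(u)\cdot t'\ge z\text{ for all }u\in K(t)\}.
\end{align*}
The origin is not in the convex hull of $K(t)$. Otherwise it would be a convex
combination of at most $p+1$ directions in $K(t)$. Every point of $Y$ would be
counted by at least one of them, although their counts sum to less than $m$.
So $K(t)$ lies in some $H_c$, and $\Gamma(t)$ is nonempty, compact and convex.

If $t_j\to t$ and $u\in K(t)$, then $u\in K(t_j)$ for large $j$, by (F1).
Hence $\Gamma$ has a closed graph. Kakutani's fixed point theorem provides
$t\in\Gamma(t)$. For this $t$, \eqref{loc} gives
\[
N_{Z+Y}(\beta_t,u)\ge
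\begin{cases}
n/2+\{z-o(1)\}\sqrt n/2, & u\in K(t),\\
n/2-O(\sqrt n)+n/\{3(p+1)\}, & u\notin K(t).
\end{cases}
\]
The error terms do not depend on $Y$, because $B$ does not. Thus every such
$Y$ satisfies $k^*(Z+Y)\ge n/2+\{z-o(1)\}\sqrt n/2$. Lemma 3.1(ii), with
$m=m_A$, now gives $\liminf\,(2m_A-n)/\sqrt n\ge z$.

Let $z\uparrow\Lambda(G)$, and recall \eqref{up} and $m_A\le k^+-p+1$. Both
$(2m_A-n)/\sqrt n$ and $(2k^+-n)/\sqrt n$ converge to $\Lambda(G)$. The
function $\mu/(1+\mu)$ has derivative $4/9$ at $\mu=1/2$, which gives the
limit law of the ABP.

To see that the limit is negative, take $u_i=(0,\theta_i)$, where
$\theta_1,\theta_2,\theta_3$ are unit vectors with sum zero. The triples
$(u_i)$ and $(-u_i)$, with equal weights, are feasible in \eqref{dual} when
$c$ is the first unit vector. So $\Lambda(G)\le-|\sum_iG(u_i)|/3$. The sum is
normal with variance $\E\{\sum_i\sgn(\theta_i\cdot x)\}^2=1$.

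\hd{Part (ii).}
The convergence follows from the limits just found for $m_A$ and $k^*$. Both
$\Lambda$ and $\Lambda_0$ are continuous in the supremum norm. It remains to
find $g$ in the support of $G$ with $\Lambda_0(g)<\Lambda(g)$.

The support is the whole space of odd continuous functions. Otherwise some odd
signed measure $\mu\ne0$ would satisfy $\int G\,d\mu=0$ almost surely, and so
$\int\sgn(a\cdot u)\,\mu(du)=0$ for almost every $a$. This is impossible,
because the hemispherical transform is injective on finite odd measures
(Rubin (1999)).

Let $A$ consist of the first unit vector and the $p$ points
$(-1,\theta_i)/\sqrt2$, where the $\theta_i$ are the unit vertices of a
regular simplex centered at the origin of $\R^{p-1}$. Each of $A$ and
$\ell(A)$ is the vertex set of a simplex with the origin in its interior. As
$A\cap(-A)=\emptyset$, there is a continuous odd $g\ge-1$ that equals $-1$
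exactly on $A$. By \eqref{dual}, $\Lambda_0(g)=-1$. A feasible configuration
with value $-1$ must use every point of $A$, so it lies in no hemisphere.
Since the infimum defining $\Lambda(g)$ is attained, $\Lambda(g)>-1$.

\hd{Part (iii).}
The uniform law of large numbers gives $D_Z(0)/n\to1/2$ almost surely. The
lower bound then follows from $m_R\ge s/2$.

For the upper bound, fix an admissible $c$. Since $p\ge3$, there are pairwise
nonparallel $u_1,\dots,u_{p+1}\in C$. The functions $\sgn(a\cdot u_j)$ jump
across different hyperplanes, so they are linearly independent in $L^2$. The
vectors $(\ell(u_j)\cdot t)_{j\le p+1}$ fill a space of dimension at most $p$.
Hence some linear combination $\eta(x)$ of these functions, scaled so that
$|\eta|\le1$, has the following property. With
$g(u)=\E\{\eta(x)\sgn(a\cdot u)\}$,
\[
d:=\inf_t\max_{u\in C}|g(u)-\ell(u)\cdot t|>0 .
\]

For small $\delta>0$, retain the observations independently, with
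probabilities $\frac23+\delta^2+\delta\sgn(e_i)\eta(x_i)$. Call the retained
sample $Z'$. Almost surely, the discarded fraction tends to
$\frac13-\delta^2$, and uniformly in $(\beta,u)$,
\[
2N_{Z'}(\beta,u)/n\to\tfrac23+\delta^2+M_\delta(\beta,u),
\]
where
\[
M_\delta(\beta,u)=\big(\tfrac23+\delta^2\big)M(\beta,u)
+\delta\,\E\{\sgn(e)\sgn(e-a\cdot\beta)\,\eta(x)\sgn(a\cdot u)\}.
\]

Choose $L$ with $\frac23\kappa L-1\ge d/2$, and let $\delta\le1/L$. If
$\|\beta\|\ge L\delta$, Lemma A.1 gives
$\max_{u\in C}|M_\delta(\beta,u)|\ge d\delta/2$. If $\|\beta\|\le L\delta$,
then \eqref{lin} gives, uniformly as $\delta\to0$,
\[
\frac{M_\delta(\beta,u)}{\delta}
=g(u)-\ell(u)\cdot\frac{4f\beta}{3\delta}+o(1),
\]
so the same inequality holds for small $\delta$. Since $M_\delta$ is odd in
$u$,
\[
\limsup\frac{k^+(Z')}{n}\le\frac13+\frac{\delta^2}{2}-\frac{d\delta}{4}
<\frac13-\delta^2,
\]
provided also that $\delta<d/6$. Eventually the number of discarded points
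exceeds $k^+(Z')$, and by \eqref{one} replacing them can cause breakdown.
Hence $\limsup\RBP\le\frac13-\delta^2$ almost surely. \pend

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amenta, N., Bern, M., Eppstein, D. and Teng, S.-H. (2000). Regression
depth and center points. \emph{Discrete Comput. Geom.} 23, 305--323.
\item Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal
depth estimators for regression and multivariate location.
\emph{Ann. Statist.} 27, 1616--1637.
\item Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location
estimates based on halfspace depth and projected outlyingness.
\emph{Ann. Statist.} 20, 1803--1827.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In
\emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item Liu, X., Zuo, Y. and Wang, Q. (2017). Finite sample breakdown point of
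Tukey's halfspace median. \emph{Sci. China Math.} 60; arXiv:1604.07039.
\item Mizera, I. (2002). On depth and deep points: a calculus.
\emph{Ann. Statist.} 30, 1681--1736.
\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth (with
discussion). \emph{J. Amer. Statist. Assoc.} 94, 388--433.
\item Rubin, B. (1999). Inversion and characterization of the hemispherical
transform. \emph{J. Anal. Math.} 77, 105--128.
\item Schnider, P. and Sober\'on, P. (2023). Combinatorial depth measures for
hyperplane arrangements. \emph{39th International Symposium on Computational
Geometry}, Art.\ 55; arXiv:2302.07768.
\item Van Aelst, S. and Rousseeuw, P. J. (2000). Robustness of deepest
regression. \emph{J. Multivariate Anal.} 73, 82--106.
\item Van Aelst, S., Rousseeuw, P. J., Hubert, M. and Struyf, A. (2002). The
deepest regression method. \emph{J. Multivariate Anal.} 81, 138--166.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence
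and Empirical Processes}. Springer.
\item Zhu, B., Jiao, J. and Steinhardt, J. (2020). When does the Tukey median
work? arXiv:2001.07805.
\item Zuo, Y. (2020). Non-asymptotic robustness analysis of regression depth
median. arXiv:2009.00646.
\end{list}

\end{document}
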